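# Sequential linear ADMM with random inertial points: second-order limits and locally minimal cluster points for coercive semialgebraic problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for the nonconvex nonsmooth alternating direction method of multipliers (ADMM) usually end at a critical point, which may be a saddle. We ask how much more can be obtained by changing only the inertial point, that is, the center of the proximal term, in the sequential linearized ADMM of Xue, Yang, Ma and Dang. We assume semialgebraic data, nonsmooth terms that are bounded below, a Lipschitz coupling gradient, a surjective last constraint matrix, bounded feasible sublevel sets, and large enough proximal and penalty parameters. At occasional iterations the inertial point is drawn at random from small balls. The objective is never evaluated and no step is discarded.

If the radii shrink quickly, the iterates have finite length and converge almost surely to a second-order stationary point. For piecewise quadratic problems this point is a local minimizer. If the radii shrink slowly, then almost surely every cluster point is a local minimizer. These asymptotic results need no weak convexity, active manifold, strict complementarity or generic data. Order two is optimal under finite length: no rule that sees only its iterates and their objective values, and that always produces finite length, can guarantee stationarity of a higher order in all dimensions.

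**Keywords:** Inertial technique; Linear ADMM; Saddle avoidance; Local minimizers; Second-order stationarity; Kurdyka–Łojasiewicz inequality

## 1 Introduction

We study the multiblock problem

$$
\min_{x_1,\dots,x_n,y}\ \sum_{i=1}^n f_i(x_i)+g(x_1,\dots,x_n,y)\quad\text{s.t.}\quad \sum_{i=1}^nA_ix_i+By=b, \tag{1.1}
$$

where $x_i\in\mathbb R^{p_i}$, $y\in\mathbb R^q$ and $b\in\mathbb R^m$. The functions $f_i$ are proper and lower semicontinuous, and $g$ has a Lipschitz gradient. Write $u=(x_1,\dots,x_n,y)\in\mathbb R^N$ and $C=[A_1,\dots,A_n,B]$, and let $F(u)$ be the objective. The augmented Lagrangian is

$$
L_\beta(u,\lambda)=F(u)-\langle\lambda,Cu-b\rangle+\tfrac\beta2\|Cu-b\|^2 .
$$

The established theory of ADMM for such problems [2, 3] uses the Kurdyka–Łojasiewicz (KŁ) method [4] to prove finite length and convergence to a critical point. Xue et al. [1] followed this route for two schemes, SPLI-ADMM and SCLI-ADMM, which linearize $g$ at the newest blocks and center the proximal terms at inertial points. Their analysis places the inertial point behind the current iterate, while their matrix decomposition experiment places it ahead. The descent argument tolerates both, because it uses only the length of the displacement. The direction is therefore free, and we ask whether this freedom can improve the quality of the limit.

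For smooth problems, random initialization avoids strict saddles in gradient descent [5], in primal–dual gradient methods [6] and in Bregman ADMM [7]. For nonsmooth problems, Davis and Drusvyatskiy [8] treated weakly convex functions and saddles lying on an active manifold. Stochastic methods avoid such saddles as well [9, 10], and active manifolds exist for generic linear perturbations of semialgebraic functions [11]. Without this structure, proximal and projected gradient methods can converge from an open set of starting points to a point with negative curvature [8, 12]. The recent paper [13] uses randomization to dispense with strict complementarity for a class of sparse models. None of these results covers every semialgebraic instance of (1.1), or saddles that second-order information cannot detect.

Several ideas used below come from elsewhere. Perturbing a method when its progress stalls is the device of Jin et al. [14]. The link between local minimality and stability under a Łojasiewicz inequality is due to Absil and Kurdyka [15]. Our slow schedule resembles annealing [16]. Random search [17] and direct search [18] also have strong asymptotic guarantees, but they evaluate trial points and reject the unsuccessful ones.

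Under Assumption A of Sect. 3.2, our contributions are the following.

(I) Two consecutive random inertial points can make the whole primal–dual method behave as if it had been restarted at any nearby feasible point, unless they already produce a definite decrease (Lemma 3.4).

(II) With rapidly shrinking radii, the sequence has finite length and its limit is almost surely second-order stationary (Theorem 3.1). The number of iterations needed to find an $\varepsilon$-critical point keeps its usual order.

(III) With slowly shrinking radii, almost surely all cluster points are local minimizers (Theorem 3.2). For every instance of the $l_{1/2}$ model of [1], the whole sequence then converges almost surely to a strict local minimizer.

(IV) No rule based on iterates and objective values can combine finite length with stationarity of an order above two in all dimensions (Theorem 3.3).

The optimality guarantees are asymptotic, and our bounds on escape probabilities are exponentially small in the dimension. A polynomial bound should not be expected, since approximating a local minimizer of a quadratic over a polytope is NP-hard [19].

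Section 2 collects the tools. Section 3 states the algorithm and proves the theorems. Section 4 applies them, and Sect. 5 concludes.

## 2 Preliminaries

Let $\varphi(u)=F(u)$ if $Cu=b$, and $\varphi(u)=+\infty$ otherwise. The local minimizers of (1.1) are those of $\varphi$. We write $\hat\partial$ for the regular subdifferential [20].

**Definition 2.1** Let $\mu\ge1$. A point $u^*\in\operatorname{dom}\varphi$ is *stationary of order $\mu$* if

$$
\liminf_{u\to u^*,\,u\ne u^*}\frac{\varphi(u)-\varphi(u^*)}{\|u-u^*\|^{\mu}}\ge0 .
$$

Order one means $0\in\hat\partial\varphi(u^*)$. Order two means that the second subderivative $d^2\varphi(u^*|0)$ of [20] is nonnegative in every direction. The condition becomes stronger as $\mu$ grows, and local minimizers satisfy it for all $\mu$.

**Lemma 2.1** (see [21]) *Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic. Moreover:*

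*(I) A semialgebraic set has finitely many connected components.*

*(II) A semialgebraic function $\phi:(0,\infty)\to\mathbb R$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. If this limit is $0$, then $\phi(t)=O(t^\chi)$ for some $\chi>0$.*

*(III) If such a function is positive for large $t$, then $\phi(t)\ge t^{-\chi}$ for some $\chi>0$ and all large $t$.*

We use the KŁ inequality in a two-sided form that covers all levels at once.

**Lemma 2.2** *Let $\varphi$ be proper, lower semicontinuous and semialgebraic, with bounded sublevel sets. For every $M\ge\min\varphi$ there are a finite set $\mathcal C\subset\mathbb R$, an exponent $\alpha\in[\frac12,1)$ and a constant $K$ such that*

$$
\operatorname{dist}(\varphi(u),\mathcal C)^\alpha\le K\|v\|\qquad\text{whenever }\varphi(u)\le M,\ v\in\hat\partial\varphi(u). \tag{2.1}
$$

*Proof* The nonsmooth KŁ inequality of [22], applied on the bounded set $\{\varphi\le M\}$, gives the following. For each $c\in\mathbb R$ there are $\epsilon_c\in(0,1]$, $\alpha_c\in[\frac12,1)$ and $K_c$ such that $|\varphi(u)-c|^{\alpha_c}\le K_c\|v\|$ whenever $|\varphi(u)-c|<\epsilon_c$. Finitely many of the intervals $(c-\epsilon_c,c+\epsilon_c)$ cover $[\min\varphi,M]$. Let $\mathcal C$ consist of their centers, and take the largest exponent and constant. □

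## 3 Algorithms and their convergence

### 3.1 One algorithm with two schedules

Denote the blocks of $u$ by $u_1,\dots,u_{n+1}$ and those of $C$ by $C_1,\dots,C_{n+1}$, and put $f_{n+1}=0$. A *step from $\omega=(u,\lambda)$ with displacement $e\in\mathbb R^N$* sets $z=u+e$ and computes, for $i=1,\dots,n+1$,

$$
\begin{aligned}
u_i^+\in\operatorname*{argmin}_{\xi}\Big\{&f_i(\xi)+\langle\nabla_ig(u^+_{<i},u_{\ge i}),\xi\rangle+\frac\tau2\|\xi-z_i\|^2\\
&+\frac\beta2\Big\|\sum_{l<i}C_lu_l^++C_i\xi+\sum_{l>i}C_lu_l-b-\frac\lambda\beta\Big\|^2\Big\}.
\end{aligned} \tag{3.1}
$$

It then sets $\lambda^+=\lambda-\beta(Cu^+-b)$. This is the completely linearized step. In the partially linearized step, the linear term for $i=n+1$ is replaced by $g(x^+,\xi)$. All results hold for both versions. The *size* of the step is

$$
D=\big(\|\omega^+-\omega\|^2+\|e\|^2\big)^{1/2}.
$$

Step $k$ leads from $\omega^k$ to $\omega^{k+1}$ and has displacement $e^k$ and size $D_k$.

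**Algorithm 1** Choose $\omega^0$ with $F(u^0)<\infty$, parameters $\theta,\tau,\beta$, radii $\rho_j$ and tolerances $t_j$. For $j=1,2,\dots$, perform stage $j$:

1. *Inertial phase.* Take one step with $e^k=0$. Continue with steps satisfying $\|e^k\|\le\theta\|u^k-u^{k-1}\|$, and end the phase as soon as one of its steps has size at most $t_j$. Call the current iterate $\omega^{k_j}$.
2. *Random steps.* Toss a fair coin. On heads, take two steps in which each $e_i^k$, $i=1,\dots,n+1$, is drawn independently and uniformly from the ball of radius $\rho_j$ about $0$, just before block $i$ is updated.

The minimizers in (3.1) and the inertial displacements may be any measurable functions of the past. We consider two schedules:

$$
\text{(fast)}\quad \rho_j=2^{-j!},\ \ t_j=\rho_{j+1};\qquad\qquad \text{(slow)}\quad \rho_j=\frac1{\ln\ln(j+16)},\ \ t_j=2^{-j}.
$$

**Remark 1** The choice $e_i^k=\pm\theta_k(x_i^k-x_i^{k-1})$ and $e^k_{n+1}=0$, with $0\le\theta_k\le\theta$, gives the steps of [1]. Our multiplier update has the sign used in the proofs of [1].

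### 3.2 A descent inequality for arbitrary displacements

**Assumption A**

(I) Each $f_i$ is proper, lower semicontinuous and bounded below, and $\nabla g$ is $l_g$-Lipschitz.

(II) The functions $f_i$ and $g$ are semialgebraic.

(III) There is $\sigma>0$ with $\|B^T\lambda\|\ge\sigma\|\lambda\|$ for all $\lambda$.

(IV) The sublevel sets of $\varphi$ are bounded.

(V) $\theta\in(0,\frac12)$, $\kappa:=\frac12\big(\tau(1-2\theta)-l_g\big)>0$ and $\beta\ge160\tau^2/(\kappa\sigma^2)$.

Condition (IV) is the coercivity condition of [2]. It replaces the hypothesis in [1] that a sublevel set of $L_\beta$ is bounded, which cannot hold because $L_\beta$ is affine in $\lambda$. The constant in (V) has not been optimized.

Assumption A is in force from now on. The letter $K$ denotes constants that may change from line to line. They never depend on the iteration, the stage or the random draws.

Put $B^\dagger=B^T(BB^T)^{-1}$ and define

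$$
\begin{gathered}
\Lambda(u)=(B^\dagger)^T\nabla_yg(u),\qquad h(\omega)=\lambda-\Lambda(u),\qquad \hat u=\big(x,\ y-B^\dagger(Cu-b)\big),\\
V(\omega)=L_\beta(u,\lambda)+\frac4\beta\|h(\omega)\|^2 .
\end{gathered}
$$

The map $\Lambda$ is $(l_g/\sigma)$-Lipschitz, and $C\hat u=b$. The next lemma adapts [1, Lemma 3.2].

**Lemma 3.1** *There are $a,\delta>0$ such that every step from a point with $F(u)<\infty$, with any displacement $e$, satisfies $\|h(\omega^+)\|\le KD$ and*

$$
V(\omega^+)+a\theta^2\|u^+-u\|^2+\delta D^2\le V(\omega)+a\|e\|^2. \tag{3.2}
$$

*Proof* Let $d=\|u^+-u\|$, $s=\|e\|/\theta$, $h=h(\omega)$ and $h^+=h(\omega^+)$. Compare $u_i^+$ with $u_i$ in (3.1), apply the descent lemma to $g$, and sum over $i$. This gives

$$
L_\beta(u^+,\lambda)-L_\beta(u,\lambda)\le-\frac{\tau-l_g}2d^2+\tau d\|e\|\le-\Big(\kappa+\frac{\tau\theta}2\Big)d^2+\frac{\tau\theta}2s^2 .
$$

The optimality condition for the last block is

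$$
B^T\lambda^+=\nabla_yg(\tilde u)+\tau(y^+-y-e_{n+1}),
$$

where $\tilde u=(x^+,y)$ or $\tilde u=u^+$. Since $l_g<\tau$ and $\theta<\frac12$, we obtain

$$
\|h^+\|^2\le\frac{\tau^2}{\sigma^2}\Big(2d+\frac s2\Big)^2\le\frac{\tau^2}{\sigma^2}\Big(5d^2+\frac54s^2\Big),\qquad
\|\lambda^+-\lambda\|^2\le3\Big(\|h^+\|^2+\|h\|^2+\frac{\tau^2}{\sigma^2}d^2\Big). \tag{3.3}
$$

The multiplier update increases $L_\beta$ by $\|\lambda^+-\lambda\|^2/\beta$. Hence

$$
V(\omega^+)-V(\omega)\le-\Big(\kappa+\frac{\tau\theta}2\Big)d^2+\frac{\tau\theta}2s^2-\frac{\|h\|^2}\beta+\frac{\tau^2}{\beta\sigma^2}(38d^2+9s^2).
$$

By (V), the last term is at most $\frac\kappa4(d^2+s^2)$. With $a=(\tau\theta+\kappa)/(2\theta^2)$, this yields

$$
V(\omega^+)+a\theta^2d^2+\frac\kappa4(d^2+s^2)+\frac{\|h\|^2}\beta\le V(\omega)+a\|e\|^2 .
$$

Finally, (3.3) gives $D^2\le K(d^2+s^2+\|h\|^2)$ and $\|h^+\|\le KD$. □

**Lemma 3.2** *(I) If $F(u)<\infty$, then*

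$$
\frac\beta8\|Cu-b\|^2+\frac3\beta\|h(\omega)\|^2\le V(\omega)-\varphi(\hat u)\le\beta\|Cu-b\|^2+\frac5\beta\|h(\omega)\|^2 .
$$

*(II) After any step there is a vector $v$ with $\|v\|\le KD$ such that*

$$
\varphi(u')\ge\varphi(\hat u^+)+\langle v,u'-\hat u^+\rangle-K\|u'-\hat u^+\|^2\qquad\text{for all }u'. \tag{3.4}
$$

*In particular, $v\in\hat\partial\varphi(\hat u^+)$.*

*Proof* (I) Put $w=Cu-b$. By the descent lemma, $g(\hat u)=g(u)-\langle\Lambda(u),w\rangle+R$, where $|R|\le\frac{l_g}{2\sigma^2}\|w\|^2\le\frac\beta8\|w\|^2$. Thus

$$
V(\omega)-\varphi(\hat u)=-\langle h,w\rangle+\frac\beta2\|w\|^2+\frac4\beta\|h\|^2-R .
$$

Now use $|\langle h,w\rangle|\le\|h\|^2/\beta+\beta\|w\|^2/4$.

(II) Let $-\xi_i$ be the gradient at $u_i^+$ of the smooth part of subproblem $i$. Then $\xi_{n+1}=0$. For $i\le n$ this smooth part is quadratic with Hessian $\tau I+\beta A_i^TA_i$, so minimality gives

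$$
f_i(x_i')\ge f_i(x_i^+)+\langle\xi_i,x_i'-x_i^+\rangle-K\|x_i'-x_i^+\|^2\qquad\text{for all }x_i'.
$$

Add these inequalities and the quadratic lower bound for $g$ at $\hat u^+$. Since $C(u'-\hat u^+)=0$ for feasible $u'$, we get (3.4) with $v=\xi+\nabla g(\hat u^+)-C^T\lambda^+$. Explicitly,

$$
-\xi_i=\nabla_ig(u^+_{<i},u_{\ge i})-C_i^T\lambda^+-\beta C_i^T\sum_{l>i}C_l(u_l^+-u_l)+\tau(u_i^+-z_i),
$$

except that the last gradient is taken at $u^+$ in the partially linearized version. Since $\|\hat u^+-u^+\|\le K\|\lambda^+-\lambda\|$, it follows that $\|v\|\le KD$. □

For a run of Algorithm 1, define

- $\Phi_k=V(\omega^k)+a\|e^k\|^2$ and $\eta_k=0$ if step $k$ is inertial;
- $\Phi_k=V(\omega^k)$ and $\eta_k=a(n+1)\rho_j^2$ if step $k$ is a random step of stage $j$.

The two lemmas give, for all $k$,

$$
\Phi_{k+1}+\delta D_k^2\le\Phi_k+\eta_k,\qquad 0\le\Phi_{k+1}-\varphi(\hat u^{k+1})\le KD_k^2. \tag{3.5}
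$$

Since $\Phi_k\ge\min\varphi$, every inertial phase terminates. Every phase begins with zero displacement, so $\Phi_k=V(\omega^k)$ for $k=k_j$ and, on heads, also for $k=k_j+2$.

### 3.3 Cluster points, length and iteration counts

**Lemma 3.3** *For either schedule there is a deterministic bound $M$ on $\{\Phi_k\}$. Let $\mathcal C$ and $\alpha\in[\frac12,1)$ satisfy (2.1) for this $M$, and let $c_j$ be a point of $\mathcal C$ nearest to $\Phi_{k_j}$. Then every run has the following properties.*

*(I) $|\Phi_{k_j}-c_j|\le Kt_j$, and $c_{j+1}\le c_j$ for all $j$ beyond a deterministic index.*

*(II) The sequence $\{\omega^k\}$ is bounded, $D_k\to0$, and $\Phi_k$ converges to the eventual value $c$ of $c_j$. Every cluster point $u^*$ of $\{u^k\}$ satisfies $\varphi(u^*)=c$.*

*(III) For all $k'\le k''$,*

$$
\sum_{k=k'}^{k''-1}D_k\le K(\Phi_{k'}-\Phi_{k''})_+^{1-\alpha}+K\sum_{k=k'}^{k''-1}\eta_k^{1-\alpha}. \tag{3.6}
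$$

*Proof* We first find $M$. The function

$$
\phi(t)=\min\big\{1,\ \inf\{\|v\|:v\in\hat\partial\varphi(u),\ \varphi(u)=t\}\big\}
$$

is semialgebraic. By Lemma 2.2 it has finitely many zeros in each bounded interval, hence finitely many in all. So $\phi(t)\ge t^{-\chi}$ for $t$ beyond some $\bar t>0$.

By (3.5), the value $t=\varphi(\hat u^{k_j})$ is at most $Kj$. By Lemma 3.2(II), it satisfies $\phi(t)\le Kt_j\le K2^{-j}$. Hence $t\le\bar t$ for all $j$ beyond a deterministic index. This bounds $\Phi_{k_j}$, and (3.5) then bounds every $\Phi_k$.

Lemma 3.2(I) and Assumption A(IV) now bound $\hat u^k$, $Cu^k-b$ and $h(\omega^k)$. Therefore $\omega^k$ and $D_k$ are bounded by deterministic constants. Combining (2.1), Lemma 3.2(II) and (3.5), and using $1/\alpha\le2$, we get

$$
\operatorname{dist}(\Phi_{k+1},\mathcal C)\le KD_k^{1/\alpha}. \tag{3.7}
$$

(I) The first claim follows from (3.7) and $D_{k_j-1}\le t_j$. By (3.5), $c_{j+1}\le c_j+K(t_j+\rho_j^2)$. The error term is eventually smaller than every gap in $\mathcal C$.

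(II) By (I), $c_j$ is eventually equal to some $c$. For $k_j\le k\le k_{j+1}$,

$$
\Phi_{k_{j+1}}-K\rho_j^2\le\Phi_k\le\Phi_{k_j}+K\rho_j^2 .
$$

So $\Phi_k\to c$. Then (3.5) gives $D_k\to0$ and $\varphi(\hat u^k)\to c$, and also $\hat u^k-u^k\to0$. Lower semicontinuity gives $\varphi(u^*)\le c$, while (3.4) with $u'=u^*$ gives $\varphi(u^*)\ge c$.

(III) Let $\psi(t)=\int_0^t\operatorname{dist}(s,\mathcal C)^{-\alpha}\,ds$. This function is increasing, and $\psi(t')-\psi(t)\le K(t'-t)^{1-\alpha}$ for $t\le t'$. If $D_k>0$, then by (3.7) the integrand is at least $1/(KD_k)$ on $[\Phi_{k+1},\Phi_{k+1}+\delta D_k^2]$. Thus, in all cases,

$$
D_k\le K\big(\psi(\Phi_k+\eta_k)-\psi(\Phi_{k+1})\big)\le K\big(\psi(\Phi_k)-\psi(\Phi_{k+1})\big)+K\eta_k^{1-\alpha}.
$$

Summation proves (3.6). □

Let $T(\varepsilon)$ be the first $k$ with $D_k\le\varepsilon$. By Lemma 3.2, this step yields a feasible point with a subgradient of norm at most $K\varepsilon$.

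**Proposition 3.1** *If $\alpha>\frac12$, then $T(\varepsilon)=O(\varepsilon^{-(2-1/\alpha)})$ for both schedules. If $\alpha=\frac12$, then $T(\varepsilon)=O(\log\frac1\varepsilon)$ for the fast schedule and $T(\varepsilon)=O(\log^2\frac1\varepsilon)$ for the slow one.*

*Proof* Consider the steps of one inertial phase with $D_k\in(s,2s]$. Their values $\Phi_{k+1}$ are $\delta s^2$-separated and lie within $Ks^{1/\alpha}$ of $\mathcal C$. So there are at most $Ks^{1/\alpha-2}$ such steps. Summing over dyadic $s$ shows that a phase has at most $H(t)$ steps of size above $t\in(0,1)$, where $H(t)=Kt^{1/\alpha-2}$ if $\alpha>\frac12$ and $H(t)=K\log(2/t)$ if $\alpha=\frac12$.

If $J$ is the first index with $t_J\le\varepsilon$, then $T(\varepsilon)\le3J+H(\varepsilon)+\sum_{j<J}H(t_j)$. Inserting the two schedules gives the result. □

The same count gives $H(\varepsilon)$ when there are no random steps. So the fast schedule does not change the order of this bound.

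### 3.4 Steering by the inertial point

The next lemma is the main tool. One random step adjusts the multiplier. A second step can then coincide with a step taken from a different base point, and we apply (3.2) at that point.

**Lemma 3.4** *There is a constant $K_0\ge1$ with the following property. Let $F(u)<\infty$, $u'\in\operatorname{dom}\varphi$ and $0<\varepsilon\le r\le\rho/K_0$. Suppose that $\|u-u'\|\le r$ and $\|h(\omega)\|\le r$. Let $\omega^+$ and $\omega^{++}$ result from two random steps of radius $\rho$ starting at $\omega$. Then, with probability at least $(\varepsilon/(K_0\rho))^{2N}$, one of the following holds:*

$$
\text{(a)}\ \ V(\omega^{++})\le V(\omega)-r^2;\qquad\qquad\text{(b)}\ \ V(\omega^{++})+\delta\|u^{++}-u'\|^2\le\varphi(u')+\varepsilon^2 .
$$

*Proof* The constants $K,K_1,K_2$ below do not depend on $K_0$. Put $\varepsilon'=\varepsilon/K_0$.

We assign to each of the $2(n+1)$ block displacements a target of norm at most $Kr$ that depends only on earlier draws. If $K_0$ is large, the ball of radius $\varepsilon'$ about each target lies in the sampling ball. Hence, with probability $(\varepsilon'/\rho)^{2N}$, every displacement is within $\varepsilon'$ of its target. We show that this event implies (a) or (b).

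*The first step.* Give the $x$-blocks the target $0$. Once $x^+$ is known, the optimality condition for $y^+$ reads $\Gamma(y^+)=\tau e_{n+1}$, where

$$
\Gamma(\xi)=\tau(\xi-y)+\nabla_yg(x^+,\tilde y)-B^T\lambda+\beta B^T\Big(\sum_iA_ix_i^++B\xi-b\Big)
$$

and $\tilde y=y$ or $\tilde y=\xi$, depending on the version. The map $\Gamma$ is Lipschitz and strongly monotone with modulus $\tau-l_g$, so it is a bi-Lipschitz bijection. Let $\omega^\circ=(x^+,y^\circ,\lambda^\circ)$ be the outcome that $e_{n+1}=0$ would produce. Then $\|\omega^+-\omega^\circ\|\le K_2\|e_{n+1}\|$. Fix $K_1>K_2$ with $\delta(K_1-K_2)^2\ge1+2a(n+1)$.

Suppose first that $\|\omega^\circ-\omega\|>K_1r$. Set all remaining targets to $0$. The first step then has size at least $(K_1-K_2)r$, and each of the two displacements has squared norm at most $(n+1)r^2$. Applying (3.2) twice gives (a).

Suppose now that $\|\omega^\circ-\omega\|\le K_1r$. Then

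$$
\|\lambda^\circ-\Lambda(u')\|\le\|\lambda^\circ-\lambda\|+\|h(\omega)\|+\|\Lambda(u)-\Lambda(u')\|\le Kr .
$$

Put $y^\sharp=y^\circ+\beta^{-1}B^\dagger(\lambda^\circ-\Lambda(u'))$, and give $e_{n+1}$ the target $\Gamma(y^\sharp)/\tau$. Its norm is at most $Kr$ because $\Gamma(y^\circ)=0$. On our event, $\|y^+-y^\sharp\|\le K\varepsilon'$. Since $\lambda^+=\Lambda(u')-\beta B(y^+-y^\sharp)$, we have

$$
\|\lambda^+-\Lambda(u')\|\le K\varepsilon',\qquad\|u^+-u'\|\le Kr. \tag{3.8}
$$

*The second step.* Up to an additive constant, subproblem (3.1) depends on the base point and on $z_i$ only through its linear term. Define

$$
\tau\zeta_i=\nabla_ig(u^{++}_{<i},u'_{\ge i})-\nabla_ig(u^{++}_{<i},u^+_{\ge i})+\beta C_i^T\sum_{l>i}C_l(u_l'-u_l^+),
$$

with $\zeta_{n+1}=0$ in the partially linearized version. The subproblem with base point $u^+$ and center $z_i$ has the same minimizers as the one with base point $u'$ and center $z_i+\zeta_i$.

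The vector $\zeta_i$ is known before the displacement of block $i$ is drawn, and $\|\zeta_i\|\le Kr$ by (3.8). Give that displacement the target $u_i'-u_i^+-\zeta_i$. On our event, $\|z_i+\zeta_i-u_i'\|\le\varepsilon'$ for all $i$.

Consequently, $\omega^{++}$ is also the outcome of a step from $(u',\lambda^+)$ whose displacement has squared norm at most $(n+1)\varepsilon'^2$. Since $u'$ is feasible, (3.2) and (3.8) give

$$
V(\omega^{++})+\delta\|u^{++}-u'\|^2\le\varphi(u')+\frac4\beta\|\lambda^+-\Lambda(u')\|^2+a(n+1)\varepsilon'^2\le\varphi(u')+K\varepsilon'^2 .
$$

For large $K_0$ this implies (b). □

Below, $\mathcal F_j$ denotes the history up to $\omega^{k_j}$, before the coin of stage $j$ is tossed. By Lemma 3.1, $\|h(\omega^{k_j})\|\le Kt_j$.

### 3.5 Global convergence to second-order stationary points

**Theorem 3.1** *Suppose that Assumption A holds, and run Algorithm 1 with the fast schedule. Then:*

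*(I) Every run satisfies $\sum_k\|\omega^{k+1}-\omega^k\|<\infty$, and so converges to a point $(u^*,\lambda^*)$.*

*(II) Almost surely, $u^*$ is stationary of order two.*

*Proof* Part (I) follows from (3.6), since $\sum_j\rho_j^{2(1-\alpha)}<\infty$.

For (II), take $c\in\mathcal C$ and a rational $\gamma\in(0,1)$, and define the closed set

$$
\mathcal K=\Big\{u:\ \min_{\|u'-u\|\le s}\varphi(u')\le c-\gamma s^2\ \text{ for all }s\in(0,\gamma]\Big\}.
$$

Suppose that $u^*$ is not stationary of order two, and let $c=\varphi(u^*)=\lim\Phi_k$. The semialgebraic function $s\mapsto s^{-2}\big(\min_{\|u'-u^*\|\le s}\varphi(u')-c\big)$ has a negative lower limit at $0$. By Lemma 2.1(II) it has a negative limit, so $u^*\in\mathcal K$ for some $\gamma$.

There are countably many pairs $(c,\gamma)$. It therefore suffices to fix one pair and show that the event

$$
E=\{\Phi_k\to c,\ u^*\in\mathcal K\}
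$$

has probability zero. Let $j$ be large, condition on $\mathcal F_j$, and suppose that $c_j=c$. Put $r=\rho_j/K_0$. Since $t_j=\rho_{j+1}=\rho_j^{j+1}$, every fixed positive power of $t_j$ is $o(r^2)$. We distinguish two cases.

(i) *$\operatorname{dist}(u^{k_j},\mathcal K)>r/2$.* With probability $\frac12$ the coin shows tails. If it does, and if $\Phi_k\to c$, then (3.6) gives

$$
\|u^*-u^{k_j}\|\le Kt_j^{1-\alpha}+K\sum_{l>j}\rho_l^{2(1-\alpha)}\le Kt_j^{1-\alpha}<r/2 .
$$

So $u^*\notin\mathcal K$, and $E$ fails.

(ii) *$\operatorname{dist}(u^{k_j},\mathcal K)\le r/2$.* There is a point $u'$ with $\|u'-u^{k_j}\|\le r$ and $\varphi(u')\le c-\gamma r^2/4$. Apply Lemma 3.4 with $\varepsilon^2=\gamma r^2/8$. With probability at least

$$
\pi=\tfrac12\big(\sqrt{\gamma/8}\,/K_0^2\big)^{2N},
$$

the coin shows heads and (a) or (b) holds. Since $\Phi_{k_j}\le c+Kt_j$, either alternative gives $\Phi_{k_j+2}\le c-\gamma r^2/8$. All later increases of $\Phi_k$ add up to at most $K\rho_{j+1}^2=o(r^2)$. Hence $\lim\Phi_k<c$, and $E$ fails.

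Thus $\mathbb P(E\mid\mathcal F_j)\le1-\pi$ on $\{c_j=c\}$ for all large $j$. On $E$ we have $c_j=c$ eventually. By Lévy's zero–one law, $\mathbb P(E\mid\mathcal F_j)\to1$ almost surely on $E$. Therefore $\mathbb P(E)=0$. □

**Remark 2** The displacement bound of [1] cannot give this conclusion, whatever directions are used. Take $n=1$, $g=0$, the constraint $y=0$, and $f_1(x)=\frac{\tau}{20}x|x|$ on $[-1,\infty)$, with $f_1=+\infty$ elsewhere. Start from $x^{-1}=x^0>0$ and $y^0=\lambda^0=0$. Use $e_2^k=0$ and any $|e_1^k|\le\theta|x^k-x^{k-1}|$.

If $x^k>0$ and $|x^k-x^{k-1}|\le x^k/2$, then $x^{k+1}=\frac{10}{11}z_1^k\in[\frac{15}{22}x^k,\frac{25}{22}x^k]$. Both properties therefore persist. By (3.2), $x^{k+1}/10=z_1^k-x^{k+1}\to0$. The limit $0$ is not stationary of order two.

### 3.6 Local minimality of the cluster points

**Theorem 3.2** *Suppose that Assumption A holds, and run Algorithm 1 with the slow schedule. Almost surely there are a number $c$, a compact connected set $Z$ and a neighborhood $U$ of $Z$ such that*

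$$
\operatorname{dist}(u^k,Z)\to0,\qquad\varphi=c\ \text{ on }Z,\qquad\varphi>c\ \text{ on }U\setminus Z .
$$

*In particular, almost surely every cluster point of $\{u^k\}$ is a local minimizer of (1.1). If all local minimizers are strict, then $\{\omega^k\}$ converges almost surely.*

*Proof* Let $c=\lim\Phi_k$. The sequence $\{u^k\}$ is bounded and its steps tend to zero, so its cluster set is connected. By Lemma 3.3(II), it lies in one component $Z$ of $\{\varphi\le c\}$. This sublevel set has finitely many components, all compact. So it suffices to prove that $\varphi$ is almost surely constant on $Z$.

There are finitely many possible pairs $(c,Z)$. Fix one for which some $\bar u\in Z$ has $\varphi(\bar u)<c$. We show that

$$
E=\{\Phi_k\to c,\ \operatorname{dist}(u^k,Z)\to0\}
$$

has probability zero. For large $J$, put

$$
r=\rho_{2J}/K_0,\qquad\varepsilon=r^{1/(1-\alpha)}\le r^2,\qquad\pi=\tfrac12(\varepsilon/K_0)^{2N}.
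$$

Every fixed positive power of $t_J=2^{-J}$ is $o(\varepsilon^2)$. Call a stage $j\in[J,2J]$ *close* if $c_j=c$ and $\operatorname{dist}(u^{k_j},Z)\le r/2$. Let $E_J$ be the event that all these stages are close.

*Step 1: on $E$, the event $E_J$ holds for all large $J$.* The function

$$
t\mapsto\max\{\operatorname{dist}(u,\{\varphi\le c\}):\ \varphi(u)\le c+t\}
$$

is semialgebraic. By compactness and lower semicontinuity it tends to $0$ as $t\downarrow0$, so it is $O(t^\chi)$ for some $\chi\in(0,1]$. If $c_j=c$, then $\varphi(\hat u^{k_j})\le c+Kt_j$ and $\|\hat u^{k_j}-u^{k_j}\|\le Kt_j$. Hence $u^{k_j}$ is within $Kt_j^\chi$ of $\{\varphi\le c\}$. On $E$, the nearest component is eventually $Z$, which proves the claim.

*Step 2: moving along $Z$.* Let $j\in[J,2J]$ and condition on $\mathcal F_j$. Suppose that $c_j=c$, $u'\in Z$ and $\|u^{k_j}-u'\|\le r$. We claim that, with probability at least $\pi$, either $c_{j+1}<c$ or

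$$
c_{j+1}=c,\qquad\|u^{k_{j+1}}-u'\|\le r/2,\qquad u'\ne\bar u. \tag{3.9}
$$

With at least this probability, the coin shows heads and one alternative of Lemma 3.4 holds. By Lemma 3.3(I), we may assume that $c_{j+1}=c$. Then

$$
\Phi_{k_j+2}\ge\Phi_{k_{j+1}}\ge c-Kt_J\ge c-\varepsilon^2 .
$$

Since $\Phi_{k_j}\le c+\varepsilon^2$ and $2\varepsilon^2<r^2$, alternative (a) is impossible. Alternative (b), together with $\varphi(u')\le c$, gives

$$
\varphi(u')\ge c-2\varepsilon^2,\qquad\delta\|u^{k_j+2}-u'\|^2\le2\varepsilon^2,\qquad\Phi_{k_j+2}-\Phi_{k_{j+1}}\le2\varepsilon^2 .
$$

For large $J$ the first inequality excludes $u'=\bar u$. The other two, with (3.6), give

$$
\|u^{k_{j+1}}-u'\|\le K\varepsilon+K\varepsilon^{2(1-\alpha)}\le Kr^2\le r/2 .
$$

This proves (3.9).

*Step 3: reaching a lower level.* Cover $Z$ by $O(r^{-N})$ open balls of radius $r/4$ centered in $Z$. Since $Z$ is connected, each of its points is joined to $\bar u$ by a chain in $Z$ with at most $L=\lceil Kr^{-N}\rceil$ links, each of length at most $r/2$.

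Let $j$ be a close stage with $j+L\le2J$. Start such a chain at a point of $Z$ nearest to $u^{k_j}$, and apply Step 2 to its subsequent points in turn. Outcome (3.9) is impossible at the last point $\bar u$. Since the levels do not increase, we conclude that $c_{j+L}<c$ with conditional probability at least $\pi^L$.

Because $1/r=O(\ln\ln J)$, for large $J$ we have

$$
\pi^L\ge\exp(-Kr^{-N-1})\ge J^{-1/2},\qquad\lfloor J/L\rfloor\ge J^{3/4}.
$$

Applying the bound at the stages $J,J+L,J+2L,\dots$ yields

$$
\mathbb P(E_J)\le(1-J^{-1/2})^{J^{3/4}}\to0 .
$$

By Step 1 and Fatou's lemma, $\mathbb P(E)=0$.

If all local minimizers are strict, then each point of the connected set $Z$ is isolated in $Z$. So $Z$ is a single point and $u^k$ converges. Then $\lambda^k=\Lambda(u^k)+h(\omega^k)$ converges too. □

### 3.7 Finite length does not allow an order above two

Consider the instances of (1.1) of the form

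$$
\min\{f(x):\ x\in\mathbb R^p,\ y\in\mathbb R,\ y=0\}, \tag{3.10}
$$

with $\theta,\tau,\beta$ fixed as in Assumption A(V). An *inertial rule* chooses $\omega^0$ from a random seed. It then chooses each $e^k$ as a measurable function of the seed, the iterates $\omega^0,\dots,\omega^k$ and the values $f(x^0),\dots,f(x^k)$. The displacements may have any size. Algorithm 1 gives such rules.

**Theorem 3.3** *Let $p\ge3$ and $\mu>2+\frac2{p-2}$. Suppose that an inertial rule almost surely produces a sequence of finite length on every instance (3.10) with real-valued $f$ that satisfies Assumption A. Then, for every $\epsilon>0$, there is such an instance on which, with probability at least $1-\epsilon$, the limit is not stationary of order $\mu$, and hence is not a local minimizer.*

*Proof* By decreasing $\mu$, we may assume that it is rational. Let $f^0(x)=\|x\|^\mu$. For a unit vector $w$ and a small $s_0\in(0,1)$, define

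$$
f^w(x)=\begin{cases}-s^\mu,&x=sw,\ 0\le s\le s_0,\\ \|x\|^\mu,&\text{otherwise.}\end{cases}
$$

All these functions satisfy Assumption A. Define the horn

$$
H_w=\{x:\ \|x-sw\|^2\le4s^\mu/\tau\ \text{ for some }s\in(0,s_0]\}.
$$

For (3.10), the $x$-update minimizes $f(x)+\frac\tau2\|x-z_1\|^2$, and the other updates do not involve $f$. Let $x^+$ be the minimizer for $f^0$, and let $m_0$ be the minimum value. By strong convexity, for $0<s\le s_0$,

$$
f^w(sw)+\frac\tau2\|sw-z_1\|^2\ge m_0+\frac\tau2\|sw-x^+\|^2-2s^\mu .
$$

So if $x^+\notin H_w$, then $x^+$ is also the unique minimizer for $f^w$, and $f^w(x^+)=f^0(x^+)$. By induction, the runs on $f^0$ and $f^w$ with the same seed coincide whenever the run on $f^0$ avoids $H_w$.

Now draw $w$ uniformly from the sphere, independently of the seed. Condition on the run on $f^0$, and let $S<\infty$ be its length. For $r=2^{-l}s_0$, $l\ge0$, the points $x^k$ can be covered by at most $1+Sr^{-\mu/2}$ balls of radius $r^{\mu/2}$.

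Suppose that one of these balls meets the part of $H_w$ with $s\in(r/2,r]$. Then its center is within $Kr^{\mu/2}$ of $sw$. For small $s_0$, this confines $w$ to a spherical cap of radius $Kr^{\mu/2-1}$, which has probability at most $Kr^{(\mu/2-1)(p-1)}$. The assumption on $\mu$ is equivalent to

$$
\nu:=\Big(\frac\mu2-1\Big)(p-1)-\frac\mu2>0 .
$$

Summing over the balls and over $l$, we find that the run meets $H_w$ with conditional probability at most $\min\{1,K(1+S)s_0^\nu\}$. By dominated convergence, the unconditional probability is below $\epsilon$ when $s_0$ is small.

Let $x^\infty$ be the limit of the run on $f^0$. If $x^\infty=0$, it is not stationary of order $\mu$ for $f^w$, since $f^w(sw)=-s^\mu$. If $x^\infty\ne0$, then for almost every $w$ we have $f^w=f^0$ near $x^\infty$, and the gradient there is nonzero. So, with probability above $1-\epsilon$ over $w$ and the seed, the run on $f^w$ converges to a point that is not stationary of order $\mu$. Fubini's theorem gives a fixed $w$ with the required property. □

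Every $\mu>2$ satisfies the hypothesis when $p$ is large. Thus the order in Theorem 3.1 is the best one that holds in all dimensions. Taking $p=3$ shows that no inertial rule can guarantee both finite length and the conclusion of Theorem 3.2.

## 4 Applications

Throughout this section the parameters satisfy Assumption A(V).

### 4.1 Piecewise quadratic problems

Call a function *piecewise quadratic* if it is the minimum of finitely many functions $Q+\iota_P$, where $Q$ is quadratic and $\iota_P$ is the indicator of a closed polyhedron. Examples include the $l_0$, $l_1$, capped $l_1$, SCAD and MCP penalties, and the indicators of polyhedral and cardinality constraints.

**Corollary 4.1** *Suppose that Assumption A holds, $g$ is quadratic and each $f_i$ is piecewise quadratic. With the fast schedule, the sequence has finite length, $T(\varepsilon)=O(\log\frac1\varepsilon)$, and $u^k$ converges almost surely to a local minimizer.*

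*Proof* The function $\varphi$ is piecewise quadratic. Let $u^*$ be stationary of order two. Pieces whose value at $u^*$ exceeds $\varphi(u^*)$ remain above $\varphi(u^*)$ nearby. For each other piece, $u^*$ is a KKT point of $\min_PQ$, and $\nabla^2Q$ is nonnegative on the critical cone. These conditions are sufficient for local minimality in quadratic programming [23]. So $u^*$ is a local minimizer of $\varphi$, and Theorem 3.1 applies.

By Proposition 3.1, it remains to prove (2.1) with $\alpha=\frac12$. Let $\mathcal C$ be the set of KKT values of all the pieces. It is finite, because KKT points in the relative interior of one face have the same value.

If $v\in\hat\partial\varphi(u)$, then $v\in\nabla Q(u)+N_P(u)$ for a piece with $u\in P$ and $Q(u)=\varphi(u)$. Polyhedral multifunctions are locally upper Lipschitz [24]. So, for $\|v\|$ below a fixed threshold, this piece has a KKT point $u_0$ with $\|u-u_0\|\le K\|v\|$. The inequalities

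$$
\langle\nabla Q(u_0),u-u_0\rangle\ge0,\qquad\langle\nabla Q(u)-v,u_0-u\rangle\ge0
$$

then give $|Q(u)-Q(u_0)|\le K\|v\|^2$. Above the threshold, (2.1) holds because $\varphi(u)$ is bounded. □

### 4.2 The $l_{1/2}$-regularization and matrix decomposition problems

The first test problem of [1] is, with $\gamma>0$,

$$
\min\ \gamma\sum_l|x_{1,l}|^{1/2}+\tfrac12\|x_2\|^2+\tfrac12\|B_1x_1+B_2x_2+y\|^2\quad\text{s.t.}\quad A_1x_1+A_2x_2+y=b. \tag{4.1}
$$

**Corollary 4.2** *For all data $A_1,A_2,B_1,B_2,b$, Algorithm 1 with the slow schedule converges almost surely, and the limit of $u^k$ is a strict local minimizer of (4.1).*

*Proof* Conditions (I)–(IV) of Assumption A hold. By Theorem 3.2, it suffices to show that every local minimizer is strict. Eliminating $y$ leaves the $l_{1/2}$ term plus a convex quadratic that is strongly convex in $x_2$.

At a local minimizer, take a nonzero direction $(d_1,d_2)$ with $d_1$ supported on the support of $x_1$. If $d_1=0$, the second derivative in this direction is positive. If $d_1\ne0$, the fourth derivative is

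$$
-\frac{15\gamma}{16}\sum_{l:\,x_{1,l}\ne0}|x_{1,l}|^{-7/2}d_{1,l}^4<0,
$$

so a vanishing second derivative would contradict local minimality. Hence the Hessian is positive definite on these directions. In the remaining coordinates, the square roots dominate the Lipschitz change of the quadratic. The minimizer is therefore strict. □

The second test problem of [1] minimizes a positively weighted sum of $\sum_l\sigma_l(L)^{1/2}$, $\|S\|_1$ and $\|T-M\|^2$ subject to $L+S=T$. It is semialgebraic and coercive, with $B=-I$. Theorems 3.1 and 3.2 therefore apply to it for every observed matrix $M$.

## 5 Conclusion

Under Assumption A, the choice of the inertial point alone is enough to improve the limit of sequential linearized ADMM. Rapidly shrinking random displacements preserve finite length and give second-order stationarity almost surely. Slowly shrinking displacements make every cluster point a local minimizer almost surely. No inertial rule can guarantee both finite length and local minimality.

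Two questions are not settled here. In a fixed dimension $p$, we do not know which orders in $(2,\,2+\frac2{p-2}]$ are compatible with finite length. We also do not know for which structured problems the exponentially small probability in Lemma 3.4 can be replaced by a polynomial one.
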